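\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\bm{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\lambda_*}

\begin{document}

\title{The Duration of End-Cut Preference in Survival Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy search tends to split a node near the edge of a covariate's range. This end-cut preference (ECP) is well documented for a single split. Its effect on a whole tree is harder to assess, because later splits reuse the data that selected the earlier ones. We follow ECP through the generations of a logrank survival tree grown on $n$ subjects with a fixed number of uninformative covariates. The tree keeps all but a vanishing fraction of the sample in one leaf until depth $\exp\{(\log n)^{1/2+o(1)}\}$, and no longer. At intermediate depths we obtain an explicit limit law for the number of subjects outside that leaf, together with the sharp exponential growth rate of the number of successive end cuts. It follows that a tree of polylogarithmic depth can miss a fixed, smooth interaction entirely.
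\end{abstract}

\section{Introduction}

A survival tree partitions censored data recursively, most often by choosing at each node the split with the largest logrank statistic \citep{Segal:1988,LeBlanc:1993}. When no covariate has a marginal effect, the chosen split tends to separate a small group of subjects from all the others. \citet[Section~11.8]{Breiman:1984} established this end-cut preference (ECP) for CART. \citet{Su:2025} raised the issue for logrank splitting and studied the smooth sigmoid surrogate of \citet{Su:2024} as a remedy. The concerns that motivate that work are about whole trees: ECP is thought to make them deeper and to hide structure in the interior of the covariate space. On the other side, \citet{Ishwaran:2015} argued that end cuts are useful, since they preserve the sample and let the tree recover further down. Both views turn on the same question. For how many generations does ECP last?

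The closest results concern one split and its consequences. \citet{Cattaneo:2024} and \citet{Cattaneo:2026} used the theorem of \citet{Darling:1956} to show that, for $0<a<a'<1$, the smaller child of the root has between $n^a$ and $n^{a'}$ members with non-vanishing probability. They deduced slow rates of estimation for deeper trees. \citet{Xu:2026} extended the statement about the split to nodes with a weak signal. \citet{Hocking:2024} determined the best and worst cases for the cost of recursive splitting. The one-split results cannot simply be iterated, because the larger child is not a fresh sample. Its data are conditioned on every comparison made at its ancestors.

In this article we determine the duration of ECP for the unmodified greedy algorithm. Under the null model, one leaf holds all but a vanishing fraction of the sample at depth $\exp\{(\log n)^{1/2-\eta}\}$, for every $\eta>0$. This has ceased to be true at depth $\exp\{(\log n)^{1/2}(\log\log n)^5\}$. Below the transition we find an exact limit law. The proofs combine several known ideas. A path seen from its maximum resembles a three-dimensional Bessel process \citep{Williams:1974}. A conditioned path can be studied by resampling a stretch of it and comparing barriers, as in \citet{Corwin:2014}. A multiscale argument in the spirit of the slow points of \citet{Kahane:1974} limits the progress that short cuts can make.

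Section~\ref{sec-persist} proves that ECP persists and derives the limit law. Section~\ref{sec-end} proves that it ends, and Section~\ref{sec-signal} treats an interior signal. Section~\ref{sec-discussion} discusses the scope of the results.

\section{Persistence of End-Cut Preference}\label{sec-persist}

We observe $n$ independent copies $(T_i,\delta_i,Z_i)$ of a follow-up time, a failure indicator and a vector of $p$ independent continuous covariates, with $p\ge1$ fixed. Only the ranks of the covariates matter, so we take $Z$ to be uniform on $(0,1)^p$.

\begin{assumption}[Null model]\label{as:null}
The pair $(T,\delta)$ is independent of $Z$.
\end{assumption}

\begin{assumption}[Finite follow-up]\label{as:follow}
The failure and censoring times are independent, and the cumulative hazard $\Lambda$ of the failure time is continuous. There is $t_*<\infty$ with $T\le t_*$ and $\PP(T=t_*)>0$. Moreover, $\Lambda(T)>0$ almost surely.
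\end{assumption}

\noindent Put $\sigma^2=\PP(\delta=1)=\E\Lambda(T)$. The scores $\xi_i=\{\delta_i-\Lambda(T_i)\}/\sigma$ are then bounded, with mean zero and variance one.

We identify a node, or any box in $(0,1)^p$, with the set of subjects in it. Let $Y_A$ and $D_A$ be the at-risk and failure counting processes of a set $A$. The logrank statistic for splitting $A'$ off $A$ is $q(A,A')=|U|/\sqrt V$, where
\[
U=\int\Big(dD_{A'}-\frac{Y_{A'}}{Y_A}\,dD_A\Big),\qquad
V=\int\frac{Y_{A'}}{Y_A}\Big(1-\frac{Y_{A'}}{Y_A}\Big)\,dD_A .
\]
If $V=0$, then $U=0$ and we set $q=0$. Greedy search maximizes $q$ over all covariates and cutpoints, with no minimum node size. Ties go to the first covariate and then to the smallest cutpoint.

The \emph{spine} is the path from the root that always enters the larger child. Let $K(\lambda)$ be the depth of the first node on the spine at which all statistics are at most $\lambda$. Let $R_K$ be the number of subjects outside the largest leaf of the tree grown to depth $K$.

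\subsection{The Main Result}

Write $\phi$ for the standard normal density.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:null} and~\ref{as:follow} hold, and fix $\eta\in(0,1/2)$.
\begin{enumerate}[(a)]
\item If $\lambda=\lambda_n\to\infty$ and
\begin{equation}\label{eq:sparse}
(\log\log n)^7\le\lambda^3\phi(\lambda)\log n\le(\log n)^{1-\eta},
\end{equation}
then
\[
K(\lambda)=\exp\Big[\{2+o_p(1)\}\sqrt{\lambda^3\phi(\lambda)\log n}\,\Big].
\]
\item If $K=K_n$ and $(\log\log n)^4\le\log K\le(\log n)^{1/2-\eta}$, then
\[
\frac{p\,(\log K)^2}{4\log n\,\log\{\log n/(\log K)^2\}}\;\log\frac{n}{R_K}\ \xrightarrow{\ d\ }\ \mathrm{Exponential}(1).
\]
\end{enumerate}
In particular, $R_K/n\to0$ in probability whenever $\log K\le(\log n)^{1/2-\eta}$.
\end{theorem}

The following picture motivates the proof. On the logarithmic scale of distance from an edge, high values of the statistic form isolated peaks. A cut removes the highest peak. It leaves the more distant peaks almost unchanged and replaces the nearer ones by those of a Bessel process, which exceed $\lambda$ at rate $\lambda^3\phi(\lambda)$. New peaks that outrank the remaining old ones must be removed first, and each removal creates further peaks. Chains of $k$ peaks with decreasing distances and increasing heights contribute about $\alpha^k/(k!)^2$ cuts, where $\alpha=\lambda^3\phi(\lambda)\log n$. The sum over $k$ is $e^{(2+o(1))\sqrt\alpha}$. Similar series count increasing subsequences \citep{Lifschitz:1981} and bound the cost of randomized linear programming \citep{Matousek:1996}.

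We now fix the notation for the proofs. Set
\[
L=\log n,\quad g=\log L,\quad b=\lceil g^2\rceil,\quad d=\lceil g^3\rceil,\quad \eps=L^{-10},\quad N=\lfloor ne^{-2d}\rfloor .
\]
Positive constants $c,C$ may change from line to line, and $n$ is large. Thus $L^C\ll e^{cb}$ and $e^{Cb}\ll e^{cd}$. A quantity is \emph{negligible} if it is $o(n^{-k})$ for every $k$, uniformly in all indices. We suppress negligible additive terms in inequalities between probabilities or expectations. They are only ever summed over polynomially many indices or multiplied by polynomial factors.

For each of the $2p$ faces $f$ of the cube, rank the subjects by their distance from $f$. A \emph{block} is a set of consecutive ranks. Let $S_t$ be the sum of the first $t$ scores, interpolated linearly; the face is omitted from the notation. A \emph{cell} consists of the subjects whose rank from every face $f$ exceeds a \emph{position} $x^f\in\{0,\dots,N\}$. For $x^f\le t\le N$, the \emph{cut at $t$} splits off the members of the cell with rank at most $t$ and moves the position to $t$. Its \emph{length} is $t-x^f$, and its \emph{level} is its statistic $q$. We write $u(t)=U/\sigma$ and $v(t)=V/\sigma^2$ for this cut.

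We mostly study the \emph{restricted search} with a threshold $\ls$. It starts with all positions zero. At step $j=0,1,\dots$, the cell is $A_j$, its positions are $x_j^f$, and $M_j$ is the largest level among its cuts at ranks up to $N$. The search stops at the first step $\zeta$ at which either $M_\zeta\le\ls$ or some position exceeds $N/4$. We call the latter \emph{overflow}. At each step $j<\zeta$ it makes the best of these cuts.

Two thresholds will be used. In the \emph{sparse case}, $\ls\to\infty$ satisfies \eqref{eq:sparse}, so that $\ls^2\asymp g$, and we put
\[
\mu=\ls^3\phi(\ls),\qquad \alpha=\mu L .
\]
In Section~\ref{sec-end}, $\ls$ is a sufficiently large constant $\lambda_0$. The lemmas cover both cases unless stated otherwise.

\subsection{Auxiliary Lemmas}

We first collect the known results that we need. Let $\B$ be a standard Brownian motion in $\mathbb R^3$.

\begin{enumerate}[(F1)]
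\item Let $B$ be a Brownian motion in $\mathbb R^k$, $k\in\{1,3\}$, and put $\mu_k(\lambda)=\lambda^k\phi(\lambda)$. For fixed $a>0$, as $\lambda\to\infty$,
\[
\PP\Big(\max_{1\le t\le e}\frac{|B_t|}{\sqrt t}>\lambda\Big)\sim\mu_k(\lambda),\qquad
\PP\Big(\max_{0\le\log t\le a/\mu_k(\lambda)}\frac{|B_t|}{\sqrt t}\le\lambda\Big)\to e^{-a}.
\]
See \citet{DeLong:1981} for the first relation, and \citet{Darling:1956} and \citet{Horvath:1993} for the second.

\item Let $\nu_3$ be the law of $\max_{[1,e]}|\B_t|/\sqrt t$, and let $\nu_1$ be the law of $\max_{[1,e]}B_t/\sqrt t$ for a real Brownian motion. Both are suprema of Gaussian processes with unit variance, so both have bounded densities \citep[Theorem~2.1]{Chernozhukov:2014}.

\item A Brownian bridge $W$ from $(\tau,y)$ to $(\tau',z)$, with $y,z>0$, conditioned to be nonnegative, is a three-dimensional Bessel bridge \citep{Revuz:1999}. It is therefore the norm of a spatial Brownian bridge with random endpoints of norms $y$ and $z$. Writing that bridge as $\B$ plus an affine function gives a coupling with
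\[
\big|W(t)-|\B_t|\big|\le y+|\B_\tau|+(t/\tau')(z+|\B_{\tau'}|).
\]

\item A Brownian bridge conditioned to lie between two barriers increases stochastically when a barrier or an endpoint is raised. On a finite time grid this is the inequality of \citet{Preston:1974}, since the Gaussian kernel is totally positive of order two. The continuous version follows by refining the grid.

\item Gaussian measures are log-concave \citep{Prekopa:1973}. Symmetric convex sets are positively correlated under a centered Gaussian measure \citep{Royen:2014}.

\item The centered counting process of $m$ uniform points can be coupled with $\sqrt m$ times a Brownian bridge, with uniform error at most $C(\log m+z)$ except with probability $e^{-z}$. The same bound holds for $m$ steps of the walk $S$ and a Brownian motion \citep{KMT:1975}.
\end{enumerate}

The first lemma replaces the logrank statistic by the walk. It controls increments, because a comparison made at a distant ancestor has to be understood at the scale of the current cut.

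\begin{lemma}\label{lem:linear}
Outside a negligible event, the following hold for every face.
\begin{enumerate}[(a)]
\item $|S_t-S_x|\le L\sqrt{t-x}$ for all $x<t$. Over any box with $k$ subjects, $|\sum\xi_i|$ and $|\sum(\xi_i^2-1)|$ are at most $L\sqrt k$. Within any block of length $k\ge e^d$, the walk has a rise and a fall of size at least $\sqrt k/L^2$.
\item In every cell, $v$ is nondecreasing. For $x^f\le x\le t\le N$ and $k=(t-x)\vee e^d$,
\[
|u(t)-u(x)-(S_t-S_x)|\le e^{-d/3}\sqrt k,\qquad |v(t)-v(x)-(t-x)|\le e^{-d/3}k .
\]
\item Uniformly over boxes $A'\subset A$ with $|A|\ge n/2$ and $|A'|\wedge|A\setminus A'|\ge N/2$, and with $\pi=|A'|/|A|$,
\[
q(A,A')=\frac{|\sum_{A'}\xi_i-\pi\sum_A\xi_i|}{\sqrt{|A|\pi(1-\pi)}}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the covariates. Boxes determine $O(n^{2p})$ sets of subjects. By the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, we may assume that for each such set of size $k$, the sums of $\xi$, $\xi^2$ and $\Lambda(T)$, and the processes $Y$ and $D$, are within $L\sqrt k/3$ of their means. This gives the upper bounds in (a). It also shows that the Nelson--Aalen estimator $\hat\Lambda_A$ is uniformly within $CL/\sqrt n$ of $\Lambda$ when $|A|\ge n/2$. To find a rise, divide the block into $\lfloor L^2\rfloor$ nearly equal parts. By the central limit theorem, each part independently supplies one with probability at least $1/4$. Falls are found in the same way.

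Call a subject a \emph{corner subject} for $f$ if one of its other $p-1$ coordinates is within $2e^{-2d}$ of $0$ or $1$. By Chernoff's bound, we may assume that subjects of rank at most $N$ lie within $2e^{-2d}$ of their face, and that a block of length $k$ has at most $Cke^{-2d}+L^2$ corner subjects. Let $A''$ be the part of a cell $A$ with ranks in $(x,t]$. The definitions of $U$ and $V$ give
\[
\sigma\{u(t)-u(x)\}=\sum_{A''}\{\delta_i-\hat\Lambda_A(T_i)\},\qquad
\sigma^2\{v(t)-v(x)\}=\{1-O(N/n)\}\sum_{A''}\hat\Lambda_A(T_i).
\]
The rest of the block consists of corner subjects and is a disjoint union of at most $2p$ boxes. The two errors in (b) are therefore $O(Le^{-d}\sqrt k+L^2)$ and $O(e^{-2d}k+L\sqrt k+L^2)$, which proves (b).

For (c), we have $|Y_{A'}/Y_A-\pi|\le CL/\sqrt n$, so $V=\sigma^2|A|\pi(1-\pi)+O(L\sqrt n)$. Also,
\[
U=\sigma\sum_{A'}\xi_i-\sigma\pi\sum_A\xi_i-\int\Big(\frac{Y_{A'}}{Y_A}-\pi\Big)(dD_A-Y_A\,d\Lambda).
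\]
With its integrand truncated at $CL/\sqrt n$, the integral is a martingale with jumps at most one and predictable variation $O(L^2)$. By Bernstein's inequality for martingales, it is $O(L^2)$ outside a negligible event.
\end{proof}

We will use the following \emph{stability property} repeatedly. Suppose that $t-x\ge2e^d$, and that $x'$ and $t'$ differ from $x$ and $t$ by at most $e^{-b/2}(t-x)$. Then (a) and (b) show that $|S_{t'}-S_{x'}|/\sqrt{t'-x'}$, and also the level of the cut at $t'$ in any cell with position $x'$, equal
\begin{equation}\label{eq:stable}
\frac{|S_t-S_x|}{\sqrt{t-x}}+o(\eps).
\end{equation}

Very short cuts have no Gaussian approximation, so we bound the distance they can cover. Fix a large constant $\kappa$. Call a block $(x,t]$ of length $k$ \emph{active} if $|S_t-S_x|>\kappa\sqrt k$, or if its sum of $\Lambda(T_i)$ is at most $k/\kappa$, or if $k<e^d$ and it contains a corner subject. A block is \emph{$k$-covered} if each of its ranks lies in an active block of length at most $k$.

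\begin{lemma}\label{lem:cover}
A given block of length $20mk$ is $k$-covered with probability at most $10^{-m}$, for all integers $m,k\ge1$. Outside a negligible event, the following also hold.
\begin{enumerate}[(a)]
\item Every cut of level above $\lambda_0$ moves its face across an active block.
\item For any $k\ge1$, successive cuts of the restricted search on one face, each of length at most $k$, move that face by less than $L^2k$.
\item Take any block of length $\ell\ge164bk$ and put its subjects in uniformly random order. A given sub-block of length $80bk$, at distance at least $k$ from both ends, is then $k$-covered with probability at most $2e^{-8b}+164L^2bk/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
In rank order, the responses and corner indicators form an i.i.d.\ sequence. For large $\kappa$ and every $h\ge0$, the probability that $3\cdot5^h$ given consecutive ranks contain an active block with length in $(5^{h-1},5^h]$ is at most $1/20$. Indeed, Kolmogorov's inequality handles the first condition. Under the second, one of $O(1)$ fixed sub-blocks of comparable length has at least half of its values $\Lambda(T_i)$ below $C/\kappa$, and Markov's inequality applies. The third has probability $O(e^{-d})$.

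Let $\pi_h$ be the largest probability that a block of length $5^h$ is $5^h$-covered. If no active block with length in $(5^{h-1},5^h]$ meets it, then its first and last fifths must both be $5^{h-1}$-covered. These two events are independent. Thus $\pi_0\le1/20$ and $\pi_h\le1/20+\pi_{h-1}^2$, so $\pi_h\le1/10$. Choose $5^h\in[k,5k)$. A block of length $20mk$ contains $m$ sub-blocks of length $5^h$ whose covering events are independent. This proves the first claim.

By the formulas in the proof of Lemma~\ref{lem:linear}, a cut across an inactive block of length $k$ has $|u|\le(\kappa+1)\sqrt k$ and $v\ge k/(2\kappa)$. This gives (a). Part (b) follows from (a) and a union bound with $m=\lfloor L^2/20\rfloor$.

The probability in (c) is a U-statistic $P$ of order $82bk$, with kernel in $[0,1]$ and mean at most $e^{-8b}$. Put $m=\lfloor\ell/(82bk)\rfloor$. The representation of \citet[Section~5]{Hoeffding:1963} gives $\E e^{mP}\le\exp(2me^{-8b})$. Hence $P\le2e^{-8b}+L^2/m$ except with probability $e^{-L^2}$.
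\end{proof}

We call the intersection of the events in Lemmas~\ref{lem:linear} and~\ref{lem:cover} the \emph{regular event}. All pathwise statements below are made on it. The next lemma is a crude strong approximation for sampling without replacement.

\begin{lemma}\label{lem:perm}
Let $m\ge e^d$, and let $a_1,\dots,a_m$ be numbers bounded by $C$, with $|\sum a_i|$ and $|\sum(a_i^2-1)|$ at most $L\sqrt m$. Their partial sums in uniformly random order can be coupled with a Brownian bridge from $(0,0)$ to $(m,\sum a_i)$, with uniform error at most $m^{1/3}$ outside a negligible event.
\end{lemma}

\begin{proof}
Each bound below fails with probability at most $\exp(-m^c)$. Subtract the mean from the $a_i$, round to a grid of mesh $m^{-1/4}$, and center again to obtain $a_i'$. By Hoeffding's inequality without replacement, rounding changes the centered partial sums by $O(m^{0.3})$. Generate the order by independent uniform variables $\theta_i$. Apply (F6) separately to the $O(m^{1/4})$ groups on which $a_i'$ is constant. This approximates $\sum_ia_i'I(\theta_i\le\cdot)$ within $O(m^{0.3})$ by $(\sum a_i'^2)^{1/2}$ times a standard bridge. Here $\sum a_i'^2=m+O(m^{3/4})$, and the order statistics satisfy $|\theta_{(k)}-k/m|\le m^{-0.45}$. Correcting the scale and the time costs a further $O(m^{0.3})$.
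\end{proof}

We now describe the data that remain after many cuts. Fix a face $f$ and a step $j$. Write $x=x_j=x_j^f$ and $X(t)=S_{x+t}-S_x$. For an integer $r\ge0$, call $[e^r,e^{r+1}]$ \emph{window $r$}, and define
\[
G_r=\max_{e^r\le t\le e^{r+1}}\frac{|X(t)|}{\sqrt t},\qquad
H_r=\max_{e^r\le t\le N-x}\frac{|X(t)|}{\sqrt t}.
\]
Let $s$ be an integer in $[2d,L-3d]$. We use three kinds of events at scale $s$.
\begin{itemize}
\item An \emph{external} event is a subset of $\{j\le\zeta,\ x\le N/2\}$ determined by the cuts and levels of the steps $i<j$ and by the values $S_t$ for $t\notin(x,x+e^s)$.
\item An \emph{admissible} event is the intersection of an external event with $\{M_j\le\lambda\}$ and with the \emph{window constraints} $G_r\le\lambda^{(r)}$, $0\le r<s$. Here $\lambda$ and the $\lambda^{(r)}$ are nonrandom numbers in $[2,\infty]$.
\item A \emph{fresh} event is an external event on which step $j-1$ is a cut on $f$ of length at least $e^{s+d}$.
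\end{itemize}

\begin{lemma}\label{lem:bridge}
Up to a negligible event, the law of the data on an admissible event $\Gamma$ is a mixture of conditional laws with the following property. Under each of them, $x$ is fixed, and so are integers
\[
\tau\in\big(e^{s-10b},(1+L^{-6})e^{s-10b}\big),\qquad \tau'\in\big((1-L^{-6})e^s,e^s\big),
\]
the values $y=X(\tau)$ and $z=X(\tau')$, and two nonnegative, nondecreasing, concave functions $h_0^\pm$ on $[0,\infty)$. Put $h^\pm(t)=h_0^\pm(t)\wedge\lambda^{(r)}\sqrt t$ on window $r$. Let $W$ be a Brownian bridge from $(\tau,y)$ to $(\tau',z)$, conditioned on $-h^-\le W\le h^+$. There is a coupling under which, with probability at least $1-e^{-d/6}$, the regular event holds and
\[
\max_{[\tau,\tau']}|X-W|\le\rho:=e^{s/2-d/4}.
\]
Suppose that $\Gamma$ is fresh. Then, after changing the sign of $X$ if necessary, $y,z>0$ and the conditioning can be taken to be $W\ge0$. In addition, the set of subjects with ranks in $(x+\tau,x+\tau']$ is fixed, and their order has density at most $e^{6b}$ relative to the uniform order.
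\end{lemma}

\begin{proof}
\emph{Step 1: the past confines the walk to a band.}
For $i\le j$, let $(u_i,v_i)$ be the values of $(u,v)$ for the cut at $x$ in $A_i$. Put $m_i=M_i$ for $i<j$ and $m_j=\lambda$. On $\Gamma$, no cut in $A_i$ has level above $m_i$. In particular, $|u_i|\le m_i\sqrt{v_i}$. Let $e^{s-10b}\le t\le e^s$. If $m_i>2L$, the cut at $x+t$ has level below $m_i$ automatically. Otherwise, by Lemma~\ref{lem:linear}(b), the requirement on that cut reads
\[
|u_i+X(t)|\le m_i\sqrt{v_i+t}+o(\rho).
\]
We therefore define
\[
h_0^\pm(t)=5L\sqrt t\ \wedge\min_{i:\,m_i\le2L}\big\{m_i\sqrt{v_i+t}\mp u_i\big\}.
\]
These functions are nonnegative, nondecreasing and concave.

The band cannot be narrow. Let $i\le i'\le j$ and $t\ge e^d$, and let $u$ be the numerator of the cut at $x_{i'}$ in $A_i$. Then $|u|\le m_i\sqrt{v_i}$. By Lemma~\ref{lem:linear}(b), both $u_i-u$ and $u_{i'}$ are within $o(\sqrt{v_{i'}+t})$ of $S_x-S_{x_{i'}}$. Since $m_{i'}\ge2$,
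\begin{equation}\label{eq:width}
m_i\sqrt{v_i+t}+m_{i'}\sqrt{v_{i'}+t}-|u_i-u_{i'}|\ge\sqrt{v_{i'}+t}.
\end{equation}
Consequently $h_0^++h_0^-\ge h^++h^-\ge\sqrt t$.

If $\Gamma$ is fresh, then $|u_{j-1}|=m_{j-1}\sqrt{v_{j-1}}$, with $m_{j-1}\le2L$ and $v_{j-1}\ge e^{s+d}/2$. Choose the sign so that $u_{j-1}<0$. The term $i=j-1$ in $h_0^-$ is then at most $Lt/\sqrt{v_{j-1}}=o(\rho)$. Now \eqref{eq:width} with $i'=j-1$ gives $h_0^+(t)=5L\sqrt t$ on our range of $t$. In this case we redefine $h_0^-$ to be zero.

\emph{Step 2: endpoints inside the band.}
Call an integer $t$ \emph{clear} if
\[
-h^-(t)+L^{-6}\sqrt t\le X(t)\le h^+(t)-L^{-6}\sqrt t .
\]
On $\Gamma$, each of the two intervals in the statement contains a clear time. To see this, note that $h^\pm$ are nondecreasing on the interval and that $X$ oscillates there by $O(L^{-2}\sqrt t)$. One barrier therefore stays at distance at least $\sqrt t/3$. By Lemma~\ref{lem:linear}(a), the walk makes a move of size at least $L^{-5}\sqrt t/2$ away from the other barrier, and the end of this move is clear. Let $\tau$ be the first clear time in the first interval and $\tau'$ the last clear time in the second.

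\emph{Step 3: resampling.}
Fix one of the at most $n^3$ values of $(x,\tau,\tau')$. Let $\mathcal G$ contain the responses, the other $p-1$ covariates, and the ranking from $f$, except for the order within the block $(x+\tau,x+\tau']$. Given $\mathcal G$, that order is uniform.

A logrank statistic depends only on the two sets being compared. Hence the search in which cuts strictly inside this block are forbidden is $\mathcal G$-measurable. The actual search reaches position $x$ at step $j$ precisely when the modified search does so and no forbidden cut would have been preferred at an earlier step. The part of $\Gamma$ with the given $(x,\tau,\tau')$ is therefore $F\cap E$, where $F\in\mathcal G$ and $E$ consists of the requirements at times in $(\tau,\tau')$. We compute $h^\pm$ from the modified search, so that they are $\mathcal G$-measurable.

Given $\mathcal G$, use Lemma~\ref{lem:perm} to couple $X$ with an unconditioned bridge $W$. The error is at most $e^{s/3}=o(\rho)$. Let $\beta$ be the conditional probability that this coupling or the regular event fails. We discard the part of $F\cap E$ on which $\beta>e^{-d}\,\PP(E\mid\mathcal G)$. Its probability is at most $e^d\,\E\beta$, which is negligible. On the remaining part, $E$ and the regular event occur together with positive conditional probability, so the conclusions of Step 1 apply to $h^\pm$. Put
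\[
E^a=\{-h^--a\le W\le h^++a\text{ on }[\tau,\tau']\},\qquad \Pi(a)=\PP(E^a\mid\mathcal G).
\]
Except with conditional probability $\beta$, we have $E^{-\rho}\subset E\subset E^\rho$.

\emph{Step 4: the two bands have almost the same probability.}
Let $\gamma=L^{-6}\sqrt\tau$. There is a curve from $(\tau,y)$ to $(\tau',z)$ that stays at distance at least $\gamma$ from both barriers and has Lipschitz constant $CL/\sqrt\tau$. On $[2\tau,\tau'/2]$ take $(h_0^+\wedge\sqrt t-h_0^-\wedge\sqrt t)/2$. On each remaining piece, which lies within one window, interpolate linearly and clip to $[-h^-+\gamma,h^+-\gamma]$. The bound on the slope follows from concavity and $0\le h_0^\pm\le5L\sqrt t$. The Cameron--Martin formula and the small-ball bound for a bridge now give
\[
\Pi(-\gamma/2)\ge\exp(-CL^2\tau'/\tau-C\tau'/\gamma^2)\ge\exp(-e^{11b}).
\]
By (F5), $\log\Pi$ is concave, and it is nonpositive. Therefore
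\[
\log\Pi(\rho)-\log\Pi(-\rho)\le\frac{2\rho\,e^{11b}}{\gamma/2-\rho}\le e^{-d/5}.
\]
It follows that the conditional laws given $E$ and given $E^0$ are within $Ce^{-d/5}$ in total variation. This proves the first assertion.

In the fresh case, (F3) shows that the nonnegative bridge reaches $5L\sqrt t$ only with negligible probability, so that barrier can be removed. Finally,
\[
\PP(E\mid\mathcal G)\ge c\,\big[1-\exp\{-2yz/(\tau'-\tau)\}\big]\ge cL^{-12}e^{-5b}\ge e^{-6b},
\]
which gives the density bound.
\end{proof}

The errors in Lemma~\ref{lem:bridge} are relative to $\PP(\Gamma)$, apart from a negligible term, and they do not depend on $j$. This allows us to condition on rare events after any number of cuts. The first application bounds the chance of a peak.

\begin{lemma}\label{lem:hazard}
There is a constant $C$ such that the measure $\nu(d\lambda)=(1+C/\lambda)\,\nu_3(d\lambda)+C\nu_1(d\lambda)$ on $[1,\infty)$ has the following property. Let $2d\le r\le L-4d$, let $\Gamma$ be admissible at scale $r+5b$, and let $I\subset[2,\infty)$ be an interval. Then
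\[
\PP(\Gamma,\ G_r\in I)\le2\{\nu(I)+\eps\}\,\PP(\Gamma).
\]
The factor $2$ can be omitted if $\Gamma$ has no finite window constraints. The measure $\nu$ has a bounded density, and $\nu(\lambda,\infty)\sim\lambda^3\phi(\lambda)$.
\end{lemma}

\begin{proof}
The last sentence follows from (F1) and (F2). Since $G_r\le L$, it suffices to prove the bound for the process $W$ of Lemma~\ref{lem:bridge}, for $I=(\lambda',\lambda'']$ with $\lambda'\ge3/2$ and $\lambda''\le\lambda'+1$, and with error $O(e^{-b})$ in place of $\eps$. Rescale so that the window is $[1,e]$. Then $\tau\asymp e^{-5b}$ and $\tau'\asymp e^{5b}$. Let $G^\pm=\max_{[1,e]}\{\pm W(t)/\sqrt t\}$. We bound the sum of the probabilities of $G^+\in I$ and $G^-\in I$.

Suppose that $h^-(t)\ge a(t\wedge1)$ for some $a\ge0$. Let $\PP'$ be the law of the bridge from $(\tau,L\sqrt\tau)$ to $(\tau',L\sqrt{\tau'})$. By (F4),
\begin{equation}\label{eq:mono}
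\PP(G^+\in I)\le\PP(G^+>\lambda'\mid G^+\le\lambda'')\le\PP'\big(G^+>\lambda'\mid G^+\le\lambda'',\ W\ge-a(t\wedge1)\big).
\end{equation}
We may always take $a=0$. By (F2) and (F3), the right side is then
\[
\frac{\nu_3(I)}{\nu_3[0,\lambda'']}+O(e^{-b})\le\nu(I)+O(e^{-b}).
\]
The same holds for $G^-$, which proves the bound with the factor $2$.

Now suppose that there are no window constraints, so that $h^\pm$ are concave. If one barrier is at most $\lambda'\sqrt t$ throughout the window, only the other side contributes, and we are done. Otherwise concavity gives $h^\pm(t)\ge a(t\wedge1)$ with $a=\lambda'/2$. Under $\PP'$, given the path on $[1,e]$, the probability of staying above $-a(t\wedge1)$ outside that window is
\[
\chi_1\{W(1)+a\}\,\chi_2\{W(e)+a\},\qquad \chi_k(w)=1-e^{-c_kw},
\]
for some numbers $c_k>0$. On the conditioning event in \eqref{eq:mono}, both arguments lie in $[0,Ca]$. By concavity, the product is at most $C\chi_1(a/2)\chi_2(a/2)$. On the event $\max_{[1,e]}|W|\le1/3$, whose probability is bounded below, it is at least $\chi_1(a/2)\chi_2(a/2)$. Hence \eqref{eq:mono} is at most
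\[
C\,\PP'(G^+\in I)\le C\nu_1(I)+O(e^{-b}).
\]
Adding the same bound for $G^-$ completes the proof.
\end{proof}

Directly after a long cut, this bound is essentially attained. Given $j$ and $s$, define the \emph{exit cut} to be the first cut, at step $j$ or later, that carries $f$ beyond $x+e^{s-8b}$. Say that $f$ is \emph{blocked} if there is no exit cut or if its length exceeds $e^{s-7b}$. By \eqref{eq:stable}, the exit cut of a blocked face, ending at $x+t$, has level $|X(t)|/\sqrt t+o(\eps)$.

\begin{lemma}\label{lem:fresh}
Let $\Gamma\subset\{G_s\le\ls/5\}$ be fresh at scale $s$.
\begin{enumerate}[(a)]
\item Consider the part of $\Gamma$ on which $f$ is blocked and $|X(t)|\le(\ls-1)\sqrt t$ on $[e^{s-7b},e^s]$. Its probability is at least $e^{-b}\,\PP(\Gamma)$. In the sparse case it is $\{1-o(1)\}\PP(\Gamma)$.
\item In the sparse case there is a measure $\nu^-\le\nu_3$, depending only on $n$ and $\ls$, with $\nu^-(\ls,\infty)\sim\mu$ and the following property. Put $r=s-5b$ and let $I$ be an interval. Consider the part of $\Gamma$ on which $f$ is blocked, $G_r\in I$, and
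\[
|X(t)|\le(\ls+\eps)\sqrt t\quad\text{on }[e^{s-7b},e^s]\setminus(e^r,e^{r+1}).
\]
Its probability is at least $\{\nu^-(I)-\eps\}\PP(\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work under one of the conditional laws of Lemma~\ref{lem:bridge}. Put $k=\lfloor e^{s-8b}/(200b)\rfloor$ and fix a block of length $80bk$ inside $(x+e^{s-8b}/2,\,x+e^{s-8b}]$. By Lemma~\ref{lem:cover}(c) and the density bound, it is $k$-covered with probability at most $3L^2e^{-2b}$. We combine this with (F3). Except with probability $e^{-b}$, the regular event holds, the block is not $k$-covered, and
\begin{equation}\label{eq:XB}
\big|X(t)-|\B_t|\big|\le CL\,(e^{s/2-5b}+te^{-s/2})\qquad(0\le t\le\tau').
\end{equation}
On $[e^{s-7b},e^{s-b}]$ this error is $o(\eps)\sqrt t$. Define the events
\begin{align*}
\mathcal C_1&:\ |\B_t-\B_{t'}|\le\tfrac15\ls\sqrt{t-t'}\ \text{ whenever } t'\le e^{s-8b}\text{ and } e^{s-8b}/(400b)\le t-t'\le e^{s-7b},\\
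\mathcal C_2&:\ |\B_t|\le\tfrac15\ls\sqrt t\ \text{ on }[e^{s-7b},e^{s-b}],\\
\mathcal C_3&:\ |\B_t|\le\tfrac15\ls\sqrt t\ \text{ on }[e^{s-b},e^s].
\end{align*}

On $\mathcal C_1$ the face is blocked. Otherwise it would cross our block by cuts of length at most $e^{s-7b}$, and by Lemma~\ref{lem:cover}(a) one of them would be longer than $k$. By \eqref{eq:XB}, that cut would have level at most $\ls/5+o(1)$, so it would not be made. Next, $G_s\le\ls/5$ and Lemma~\ref{lem:linear}(a) give $z\le\{\ls/5+o(1)\}\sqrt{\tau'}$. On $\mathcal C_3$, (F3) therefore gives $|X(t)|\le\{3\ls/5+o(1)\}\sqrt t$ on $[e^{s-b},\tau']$. Lemma~\ref{lem:linear}(a) extends this bound up to $e^s$.

Group the increments by dyadic length and by location. This writes each $\mathcal C_i$ as an intersection of $O(b)$ symmetric convex events, each with probability at least $1-Ce^{-c\ls^2}$. By (F5),
\[
\PP(\mathcal C_1\cap\mathcal C_2\cap\mathcal C_3)\ge(1-Ce^{-c\ls^2})^{Cb}.
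\]
This is at least $e^{-b/2}$ when $\lambda_0$ is large, and it tends to one in the sparse case. Part (a) follows.

For (b), let $G$ be the maximum of $|\B_t|/\sqrt t$ on window $r$. Let $\mathcal C_2'$ be the event that $|\B_t|\le\ls\sqrt t$ on $[e^{s-7b},e^{s-b}]\setminus(e^r,e^{r+1})$. Define
\[
\nu^-(I)=\PP(G\in I,\ \mathcal C_1\cap\mathcal C_2'\cap\mathcal C_3).
\]
By scaling, this does not depend on $s$. The stated inequality follows from \eqref{eq:XB} and (F2). It remains to show that each of the three events fails together with $G>\ls$ with probability $o(\mu)$.

Subtracting $\B_{2e^{s-7b}}$ from the path on window $r$ makes it independent of $\mathcal C_1$, and changes $G$ by at most $\eps$ outside a negligible event. Since $\PP(\mathcal C_1)\to1$, this handles $\mathcal C_1$. For $\mathcal C_3$, subtract $\B_{e^{r+1}}$ from the path on $[e^{s-b},e^s]$ and argue in the same way.

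For $\mathcal C_2'$, let $P_m$ be the probability that $|\B_t|/\sqrt t$ exceeds $\ls$ somewhere in $m$ consecutive windows. By stationarity, $P_{m+1}-P_m$ is the probability of an exceedance in a given window and none in the next $m$, or equally none in the previous $m$. It is nonincreasing in $m$. Take $m=4b$ and $m'=\lceil a/\mu\rceil$. Then $P_m=o(1)$, and (F1) gives
\[
P_{m+1}-P_m\ge\frac{P_{m'}-P_m}{m'-m}\sim\mu\,\frac{1-e^{-a}}{a}.
\]
Letting $a\downarrow0$ and using $P_1\sim\mu$ completes the proof.
\end{proof}

In the sparse case, $2d\{\nu(\ls/5,\infty)+\eps\}\to0$. So for $2d\le s\le L-6d$, Lemma~\ref{lem:hazard} shows that the event
\begin{equation}\label{eq:quiet}
G_r\le\ls/5\quad\text{for all }s\le r<s+2d
\end{equation}
has conditional probability $1-o(1)$ given the earlier cuts and levels. The same is true if we also condition on $H_{s+2d}\le\lambda$ for some $\lambda\ge2$. Combining \eqref{eq:quiet} with Lemma~\ref{lem:fresh}(a) gives the next statement, since every cut that is made has level above $\ls$.

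\begin{lemma}\label{lem:escape}
In the sparse case, let $2d\le s\le L-6d$, and let $\Gamma$ be a fresh event determined by the earlier cuts and levels. Outside a part of $\Gamma$ with probability $o(1)\PP(\Gamma)$, the exit cut, if there is one, has length at least $e^{s+2d-1}$. \qed
\end{lemma}

The last lemma identifies where the restricted search stops and connects it with the actual tree.

\begin{lemma}\label{lem:size}
In the sparse case, let $R(\ls)=n-|A_\zeta|$. Then $2p\,\mu_1(\ls)\log\{n/R(\ls)\}$ converges in law to $\mathrm{Exponential}(1)$. With probability tending to one, there is no overflow, the spine begins with $A_0,\dots,A_\zeta$, and $\zeta=K(\ls)$.
\end{lemma}

\begin{proof}
Write $\mu_1=\mu_1(\ls)=\mu/\ls^2$. Then $\mu_1L\to\infty$ and $\mu_1d\to0$. For each face, replace the scores of its corner subjects by new independent copies. The first $N$ scores of the $2p$ faces become independent. By Hoeffding's inequality and (F6), outside a negligible event the original walks are within $e^{-d/4}\sqrt t$ of independent Brownian motions for $\sqrt n\le t\le N$. Fix $a>0$ and put $s=\lfloor L-a/\mu_1\rfloor$. By (F1), at step $0$,
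\[
\PP\Big(\max_fH_s\le\ls\pm\eps\Big)\to e^{-2pa}.
\]

With probability $1-o(1)$, every face is blocked at step $0$ and satisfies $|S_t|\le\ls\sqrt t/5$ on $[e^{s-7b},e^s]$. This follows as in Lemma~\ref{lem:fresh}, with no conditioning. The block used there is $k$-covered with probability at most $10^{-4b}$. By Hoeffding's maximal inequality, the events $\mathcal C_i$, with $S$ in place of $\B$, fail with probability $O(be^{-c\ls^2})$.

If in addition $\max_fH_s\le\ls-\eps$, no exit cut can have level above $\ls$, so $R(\ls)\le e^s$. If instead $H_s>\ls+\eps$ for some face, \eqref{eq:stable} shows that $M_j>\ls$ until that face has moved by $e^{s-b}$. Then $R(\ls)\ge e^{s-b}$, whether or not overflow occurs. This proves the limit law.

In particular, $R(\ls)\le Ne^{-d}$ with probability tending to one, which excludes overflow. On this event, consider a split of any $A_j$ at a rank $t\in(N,n-N)$. By Lemma~\ref{lem:linear}(a) and (c), its statistic is
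\[
\frac{|S_t-tS_n/n|}{\sqrt{t(1-t/n)}}+o(1).
\]
Divide these ranks into $O(d)$ dyadic ranges. Hoeffding's maximal inequality shows that the largest such statistic exceeds $\ls$ with probability $O(de^{-c\ls^2})=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\ls=\lambda$. By Lemma~\ref{lem:size}, part (a) is a statement about $\zeta$. Fix a face $f$, and use the grid of levels $\ell_i=\ls+iL^{-3}$. In each half of the proof we choose a number $\bar K$ and count only the cuts made at steps $j<\bar\zeta:=\zeta\wedge\bar K$. Let $J(r,\lambda)$ be the number of counted cuts on $f$ with length at least $e^r$ and level at most $\lambda$.

\begin{proof}[Proof of the upper bound in (a)]
Take $\bar K=\lceil e^{3\sqrt\alpha}\rceil$. Fix an integer $r\in[5d,L-4d]$ and $i\ge1$. Call a cut on $f$ a \emph{marker} if its length is at least $e^{r-2d}$ and its level is at most $\ell_i+\eps$.

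We group steps into \emph{stretches}. A stretch begins at the first step $j\le\zeta$, with $j<\bar K$ and without overflow, that is not in an earlier stretch and has $M_j\le\ell_i$. It ends with the first cut on $f$, at step $j$ or later, that is a marker or carries $f$ beyond $x_j+e^{r-b}$. The last stretch may be unfinished at step $\bar\zeta$. Let $Q$ be the number of stretches.

Within a stretch, a cut of length at least $e^{r-2d}$ is a marker whenever it is at least $e^b$ times the distance that $f$ has already moved in the stretch. This follows from \eqref{eq:stable} and $M_j\le\ell_i$. Suppose that a stretch ends without a marker. By Lemma~\ref{lem:cover}(b), it contains a first cut of length at least $e^{r-2d}$. As that cut is not a marker, the distance moved just after it is at most
\[
(1+e^b)L^2e^{r-2d}\le e^{r-2d+2b}.
\]
Apply Lemma~\ref{lem:escape} at this moment, with $s=r-3d$. With conditional probability $1-o(1)$, any exit cut has length at least $e^{r-d-1}$ and is therefore a marker. Summing over steps, the expected number of stretches that end without a marker is $o(1)\E Q$. Hence
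\[
\E Q\le\{1+o(1)\}\{1+\E J(r-2d,\ell_i+\eps)\}.
\]

Now consider a cut on $f$ with length in $[e^r,e^{r+1})$ and level in $(\ell_{i-1},\ell_i]$. It ends a stretch. By \eqref{eq:stable}, $G_r\in(\ell_{i-1}-\eps,\ell_i+\eps]$ at the first step of that stretch. The event that a stretch begins at step $j$ is admissible and has no window constraints. By Lemma~\ref{lem:hazard}, the expected number of these cuts is at most $\{\nu(\ell_{i-1},\ell_i]+C\eps\}\E Q$.

Such cuts have level at most $L+1$, so only indices $i\le2L^4$ occur. Put $F(r,i)=1+\E J(r,\ell_i)$. At most $e^{4d}$ cuts have length at least $e^{L-4d}$. We conclude that, for $r\ge5d$,
\begin{equation}\label{eq:upper}
F(r,i)\le e^{5d}+\sum_{r\le r'\le L-4d}\ \sum_{1\le i'\le i}w_{i'}\,F(r'-2d,\,i'+1),
\end{equation}
with weights satisfying $\sum_iw_i\sim\mu$ and $w_{\max}\le CL^{-3}$.

Iterate \eqref{eq:upper} $k=\lceil10\sqrt\alpha\rceil$ times, starting from $r_0=5d+2dk$. There are at most $(L+3dh)^h/h!$ sequences of $h$ scales with $r_{l+1}\ge r_l-2d$. The sequences of $h$ indices with $i_{l+1}\le i_l+1$ have total weight at most $(\sum w_i+2hw_{\max})^h/h!$. To see the latter, lay intervals of lengths $w_i$ end to end. The weight is then at most the volume of the set of $h$-tuples of points with $y_{l+1}\le y_l+2w_{\max}$. For $h\le k$, the product of the two bounds is at most $\alpha'^h/(h!)^2$, where $\alpha'\sim\alpha$. Therefore
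\[
\E J(r_0,\infty)\le e^{5d}\sum_{h<k}\frac{\alpha'^h}{(h!)^2}+(1+\bar K)\frac{\alpha'^k}{(k!)^2}\le e^{5d+2\sqrt{\alpha'}}+1 .
\]

It remains to count the shorter cuts. For $3d\le r\le r_0$, apply Lemma~\ref{lem:escape} with $s=r-d$ after each cut of length at least $e^r$. This gives
\[
\E J(r,\infty)\le\{1+o(1)\}\{1+\E J(r+d-1,\infty)\}.
\]
Using this $O(k)$ times takes us from $r_0$ down to $3d$ at the cost of a factor $e^{o(\sqrt\alpha)}$. By Lemma~\ref{lem:cover}(b), the total number of counted cuts on $f$ is at most $2L^2e^{3d}\{1+J(3d,\infty)\}$. Since $d=o(\sqrt\alpha)$, summing over faces gives $\E\bar\zeta\le e^{\{2+o(1)\}\sqrt\alpha}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in (a)]
Fix $\theta\in(0,2)$ and take $\bar K=\lceil e^{\theta\sqrt\alpha}\rceil$. Let $\Omega$ be the event that $\zeta<\bar K$ and there is no overflow. We must show that $\PP(\Omega)\to0$. Suppose instead that $\PP(\Omega)\ge c_0>0$ along a subsequence, and put
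\[
F(r,i)=\PP(\Omega)+\E J(r,\ell_i).
\]
Fix a small $\omega>0$. Let $i_*$ be the first index with $\mu_3(\ell_{i_*})\le\omega\mu$. Then $i_*\le L^3$ and $\mu_3(\ell_{i_*})\sim\omega\mu$. Fix an integer $r\in[3d,(1-\omega)L]$ and $0\le i<i_*$. Put $s=r+5b$ and $I_i=(\ell_i,\ell_{i+1}]$.

\emph{Trials.}
Call a cut on $f$ \emph{long} if its length is at least $e^{s+d}$. A \emph{trial} is a step $j\le\bar\zeta$ that directly follows a long cut and has $x_j\le N/4$ and $H_{s+2d}\le\ell_i+\eps$. Between long cuts the face moves by less than $L^2e^{s+d}$. Consider any counted long cut of level at most $\ell_i$. By \eqref{eq:stable}, the preceding long cut, if there is one, is followed by a trial. On $\Omega$, the last long cut is also followed by a trial, because $M_\zeta\le\ls$. In either situation, if there is no such earlier long cut, then $H_{s+2d}\le\ell_i+\eps$ at step $0$. By (F1) and (F6) this has probability $o(1)$, uniformly in $r$ and $i$, since $\mu_1(\ell_{i_*})\,\omega L\to\infty$.

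Let $\Omega'$ be the event that $\Omega$ fails and that some trial $j$ has $x_{\bar\zeta}-x_j\le e^{s-8b}$. Such a trial follows the last counted long cut and has not been included above. The expected number of trials is therefore at least
\begin{equation}\label{eq:trials}
F(r+2d,i)+\PP(\Omega')-o(1).
\end{equation}

\emph{Successes.}
A trial \emph{succeeds} if \eqref{eq:quiet} holds and the event in Lemma~\ref{lem:fresh}(b) holds with $I=(\ell_i+2\eps,\ell_{i+1}-\eps]$. The expected number of successes is at least $p_i$ times the expected number of trials, where
\[
p_i=\big[\{1-o(1)\}\nu^-(I_i)-C\eps\big]_+ .
\]
At a success, $|X(t)|/\sqrt t\le\ell_i+\eps$ for all $t\in[e^{s-7b},N-x_j]$ outside $(e^r,e^{r+1})$. Until the exit cut has been made, the peak in window $r$ keeps a cut of level $G_r-o(\eps)>\ell_i+3\eps/2$ available. The exit cut therefore ends in the interior of that window. Its length lies in $[e^{r-1},e^{r+1})$ and its level lies in $I_i$.

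Different successful triples $(j,r,i)$ give different exit cuts. Indeed, suppose that $(j,r,i)$ and $(j',r',i')$ give the same one. Then $i=i'$ and $|r-r'|\le1$. If $j<j'$, the long cut at step $j'-1$ would already have carried $f$ beyond $x_j+e^{s-8b}$. So $j=j'$, and the endpoint of the cut determines $r$.

\emph{Successes lost by truncation.}
Suppose that a success has no counted exit cut. At most one success for the given $(r,i)$ can be of this kind. Its peak is still available at step $\bar\zeta$, so $\Omega'$ occurs, and $G_r\in I_i$ at step $\bar\zeta$ by \eqref{eq:stable}. For each $j'$, the event $\Omega'\cap\{\bar\zeta=j'\}$ is external at step $j'$ and scale $s$. This is because overflow and the reaching of step $\bar K$ are determined by the earlier cuts and levels, while the trial condition uses only $S_{x_j}$ and values of $S$ beyond $x_{j'}+e^s$. By Lemma~\ref{lem:hazard}, the expected number of lost successes is at most $p_i'\,\PP(\Omega')$, where $p_i'=\nu(I_i)+\eps\ge p_i$.

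\emph{The recursion.}
By \eqref{eq:trials} and $F\ge c_0$, the expected number of successes with a counted exit cut is at least $w_iF(r+2d,i)$, where
\[
w_i=\big[\{1-o(1)\}p_i-(p_i'-p_i)/c_0\big]_+ .
\]
Both $\sum p_i$ and $\sum p_i'$ are asymptotic to $(1-\omega)\mu$. Hence so is $\sum w_i$, and $w_{\max}\le CL^{-3}$. For $r\ge3d$ and $i\le i_*$ we obtain
\[
F(r,i)\ge c_0+\sum_{r<r'\le(1-\omega)L}\ \sum_{i'<i}w_{i'}\,F(r'+2d,\,i').
\]
Iterating $k=\lfloor\sqrt\alpha\rfloor$ times and using Stirling's formula gives
\begin{align*}
1+\bar K\ge F(3d,i_*)&\ge c_0\,\frac{\{(1-\omega)L-3d(k+1)\}^k}{k!}\cdot\frac{(\sum w_i-kw_{\max})^k}{k!}\\
&=\exp\big[\{2+2\log(1-\omega)-o(1)\}\sqrt\alpha\big].
\end{align*}
For small $\omega$, this contradicts $\theta<2$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $\omega\in(0,1)$ and define $\lambda_\pm\to\infty$ by
\[
\lambda_\pm^3\phi(\lambda_\pm)L=(1\pm\omega)(\log K)^2/4 .
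\]
Both thresholds satisfy \eqref{eq:sparse}. By (a), $K(\lambda_-)<K<K(\lambda_+)$ with probability tending to one. Lemma~\ref{lem:size} then gives $R(\lambda_-)\le R_K\le R(\lambda_+)$ with probability tending to one. Since $\lambda_\pm^2\sim2\log\{L/(\log K)^2\}$,
\[
2p\,\mu_1(\lambda_\pm)\sim(1\pm\omega)\,\frac{p(\log K)^2}{4L\log\{L/(\log K)^2\}} .
\]
Apply the limit law of Lemma~\ref{lem:size} and let $\omega\downarrow0$. The last assertion of the theorem follows because this normalizing factor tends to zero and $R_K$ is nondecreasing in $K$.
\end{proof}

\section{Termination of End-Cut Preference}\label{sec-end}

We now show that the exponent $1/2$ in Theorem~\ref{thm:main} cannot be increased. This requires following the search down to a constant threshold. Peaks are then no longer rare, and Lemma~\ref{lem:escape} is unavailable. The weaker probability $e^{-b}$ in Lemma~\ref{lem:fresh}(a) is nevertheless enough.

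\subsection{An Auxiliary Lemma}

\begin{lemma}\label{lem:constant}
For $\ls=\lambda_0$ and some constant $C$, the probability that $\zeta>\exp(Cg^4\sqrt L)$ is negligible.
\end{lemma}

\begin{proof}
Put $m=\lceil\sqrt L\rceil$ and $\Delta=c_1/m$, with $c_1$ a small constant. Fix $j_0,\bar K\le n$, and define $J(r,\lambda)$ by counting the cuts on $f$ at steps $j_0\le j<\zeta\wedge(j_0+\bar K)$. Put $\pi=\PP(\zeta\ge j_0)$ and $F(r,\lambda)=\pi+\E J(r,\lambda)$. We claim that, for integers $r\in[3d,L-2m]$ and for $\lambda\in(\ls,\infty]$,
\begin{equation}\label{eq:two}
F(r,\lambda)\le e^{2d}\{F(r,\lambda'+\eps)+F(r+m,\lambda+2\eps)\},\qquad \lambda'=(\lambda\wedge g)-\Delta .
\end{equation}

Let $s=r-d$. A trial is now a step $j$ that directly follows a counted cut on $f$ of length at least $e^r$ and has $x_j\le N/4$ and $H_{s+2d}\le\lambda+\eps$. As before, the expected number of trials is at least $\E J(r,\lambda)-\pi$. Given a trial, impose three conditions in turn.
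\begin{enumerate}[(i)]
\item Require $G_{r'}\le\ls/5$ successively for $r'=s+2d-1,\dots,s$. By Lemma~\ref{lem:hazard} with window constraints, each requirement has conditional probability at least $1/2$ when $\lambda_0$ is large.
\item Require $G_{r'}\le\lambda'$ for all $s+2d\le r'\le r+m$. By the same lemma, this fails with conditional probability at most $2m\{\nu(\lambda',\lambda+\eps]+\eps\}\le1/2$. Here we use the bounded density of $\nu$ when $\lambda\le g$, and its tail when $\lambda>g$.
\item Require the event in Lemma~\ref{lem:fresh}(a). The preceding conditions involve only $t\ge e^s$, so they define a fresh event. The conditional probability is at least $e^{-b}$.
\end{enumerate}
Altogether the conditional probability is at least $2^{-2d-1}e^{-b}\ge2e^{-2d}$.

When the conditions hold, any exit cut has length at least $e^r$. Either its level is at most $\lambda'+\eps$, or its length is at least $e^{r+m}$ and its level is at most $\lambda+2\eps$. Distinct trials have distinct exit cuts, and at most one trial has no counted exit cut. This proves \eqref{eq:two}.

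Iterate \eqref{eq:two} from $(3d,\infty)$. Each branch reaches $\lambda\le\ls$ or $r>L-2m$ within $Cgm$ steps. In the first case $F=\pi$, and in the second $F\le2e^{2m}\pi$. Thus $F(3d,\infty)\le e^{Cdgm}\pi$. We use Lemma~\ref{lem:cover}(b) for the shorter cuts and sum over faces to obtain
\[
\bar K\,\PP(\zeta\ge j_0+\bar K)\le\exp(C'g^4\sqrt L)\,\PP(\zeta\ge j_0).
\]
Take $\bar K=\lceil2\exp(C'g^4\sqrt L)\rceil$ and apply this inequality $\lceil L^2\rceil$ times.
\end{proof}

The failure probability is small enough for a union bound over all possible nodes. The search can therefore be restarted at a node chosen by the data.

\subsection{The Depth at Which ECP Ends}

\begin{theorem}\label{thm:end}
Suppose that Assumptions~\ref{as:null} and~\ref{as:follow} hold. If $\log K\ge(\log n)^{1/2}(\log\log n)^5$, then
\[
\lim_{\omega\downarrow0}\ \limsup_{n\to\infty}\ \PP(R_K\le\omega n)=0 .
\]
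\end{theorem}

\begin{proof}
Every node is the set of subjects in an open box whose faces pass through data points or lie on the boundary of the cube. There are at most $(n+1)^{2p}$ such boxes. Condition on the points defining a box and on which other subjects fall in it. After rescaling, those subjects form a sample from our model. By Lemma~\ref{lem:constant}, with probability tending to one, the restricted search started in any box with at least $n/2$ subjects stops within $K_1=\exp(Cg^4\sqrt L)$ steps.

Start it at a node of the spine with at least $n/2$ subjects. If it overflows, or if the spine departs from it by taking a split outside the restricted range, then the spine loses at least $cne^{-2d}$ subjects. Otherwise the spine reaches a node whose statistics are all at most $\lambda_0$. The first alternative can occur at most $Ce^{2d}$ times, and $Ce^{2d}(K_1+1)\le K$. A leaf with more than $n/2$ subjects lies on the spine. So for $\omega<1/2$, apart from probability $o(1)$, the event $R_K\le\omega n$ implies that some box with at least $(1-\omega)n$ subjects has all its statistics at most $\lambda_0$.

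Let $W^0$ be a standard Brownian bridge. By the law of the iterated logarithm, we can choose finitely many points $t\in(0,1)$ at which the largest value of $|W^0(t)|/\sqrt{t(1-t)}$ exceeds $\lambda_0+1$ with probability as close to one as we wish. By Lemma~\ref{lem:linear}(c), the root statistics for the first covariate at these cutpoints converge jointly to those values. The functions $\xi\,I(Z\in A)$, with $A$ a box, form a bounded Donsker class. By asymptotic equicontinuity and Lemma~\ref{lem:linear}(c), the probability that one of these statistics changes by more than one in some box with at least $(1-\omega)n$ subjects tends to zero as $n\to\infty$ and then $\omega\downarrow0$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:end} together locate the depth at which a non-vanishing fraction of the sample has left the largest leaf. That depth is $\exp\{(\log n)^{1/2+o(1)}\}$.

\section{End-Cut Preference with an Interior Signal}\label{sec-signal}

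An interaction with no marginal effects is invisible at the root, but a single split through it can expose it. ECP postpones any such split.

\begin{corollary}\label{cor:mask}
Let $Z$ be uniform on $(0,1)^p$, let $\mathcal I=[a,1-a]^p$ with $0<a<1/2$, and let $P_0$ be a law of $(T,\delta)$ satisfying Assumption~\ref{as:follow}. Suppose that the conditional law of $(T,\delta)$ equals $P_0$ given $Z=z\notin\mathcal I$, and also given any single coordinate of $Z$. Then the conclusions of Theorem~\ref{thm:main} remain true. In particular, if $\log K\le(\log n)^{1/2-\eta}$, then with probability tending to one the whole of $\mathcal I$ lies in one leaf of the tree of depth $K$.
\end{corollary}

\begin{proof}
Fix a coordinate $l$. Record all responses, which subjects lie in $\mathcal I$, the $l$th coordinates of those subjects, and all coordinates of the others. Given the recorded covariate information, the responses are independent with law $P_0$. The record therefore has the same distribution as under the null model.

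Outside a negligible event, each face has more than $N$ subjects within distance $a$. The record then determines the restricted search, and also the statistics of all splits of $A_0,\dots,A_\zeta$ along coordinate $l$. Hence the results for $\zeta$ and $R(\ls)$ carry over. So does the bound in Lemma~\ref{lem:size} for splits along coordinate $l$ at ranks in $(N,n-N)$. A union bound over $l$ shows that the spine agrees with the restricted search, whose cuts all avoid $\mathcal I$.
\end{proof}

For an example with $p\ge2$, take censoring independent of all other variables and the conditional survival function
\[
\bar F(t\mid z)=\bar F_0(t)+\bar F_0(t)\{1-\bar F_0(t)\}\prod_{l=1}^p\psi(z_l).
\]
Here $\bar F_0=e^{-\Lambda}$, and $\psi$ is a nonzero smooth function supported in $[a,1-a]$, with $|\psi|\le1$ and $\int\psi=0$. The signal does not shrink with $n$. Even so, with probability tending to one, a tree of polylogarithmic depth fits a single survival curve on the entire region where the signal is present. It is therefore inconsistent, and so is every pruned version of it.

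\section{Discussion}\label{sec-discussion}

End cuts reproduce themselves. Each one exposes a new edge with new peaks, and the higher of these must be removed before the search can return to a more central split. The resulting delay is longer than any power of $\log n$ and shorter than any power of $n$. The recovery anticipated by \citet{Ishwaran:2015} thus has a precise time scale, and Corollary~\ref{cor:mask} confirms the masking of interior structure described by \citet{Su:2025}. We have not used the claim in the latter article that the root cut falls within $O(1/n)$ of the boundary with probability tending to one. That claim is too strong in our setting, since any fixed number of outermost cuts have statistics bounded in probability, whereas the maximum diverges by (F1) and (F6).

The form of the logrank statistic enters only through Lemma~\ref{lem:linear}, Lemma~\ref{lem:cover}(a), and the fact that it depends only on the two sets compared. For least-squares CART with a bounded, nonconstant response, let $\xi_i$ be the standardized response, take $u=\sum_{A'}(\xi_i-\bar\xi_A)$ and $v=|A'|(1-|A'|/|A|)$, and replace $\Lambda(T_i)$ by one. The same properties then follow from Hoeffding's inequality. The results therefore also hold for these regression trees, and for binary classification with the Gini index.

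Several questions remain. The results are asymptotic in iterated logarithms, and we make no claim about their numerical accuracy at practical sample sizes. For $\log K<(\log\log n)^4$ we have only the upper bound on $R_K$ supplied by monotonicity. Part (a) of Theorem~\ref{thm:main} suggests that the transition occurs at $\log K\asymp\sqrt{\log n}$, but we have determined only the exponent $1/2$. Finally, it would be useful to know how the duration changes under the smooth sigmoid surrogate as its shape parameter grows.

\end{document}
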